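# A Variance Identity for the Out-of-Distribution Limits of Maximal Coding Rate Reduction

Claude

*Autonomous unpublished manuscript*

## Abstract

Maximal coding rate reduction (MCR²) scores a representation by the geometry of its classes. Zhou, Bi, Lanfranchi and Yang recently proved that a good score does not certify out-of-distribution (OOD) prediction. An encoder can be arbitrarily close to the coding optimum while its target error is arbitrarily close to one, even though source and target inputs have the same support. Requiring one coding operator to be optimal in all training environments does not exclude this encoder. We give a simpler proof of both theorems, with the same quantifiers, exact formulas and constants. Regard a unit feature vector in the plane as a complex number and square it. Its coding rate is then an increasing function of the variance of this square. The global optimum follows because the variance lies in $[0,1]$, and the other coding values follow from the variance of a Bernoulli variable. The proof evaluates one $2\times2$ determinant and needs no eigenvalues, matrix inequalities or differentiation of the objective.

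## 1 Introduction

An interpretable learning objective is most useful when we know what a good value of it guarantees. MCR² (Yu et al., 2020), which grew out of lossy data coding (Ma et al., 2007), rewards features that are spread out overall and concentrated within each class. Under suitable conditions its optimisers place the classes in orthogonal subspaces (Yu et al., 2020; Wang et al., 2024). It has also been used to derive network architectures (Chan et al., 2022).

Zhou et al. (2026a) showed that nearly optimal coding is compatible with almost complete failure under distribution shift. Their model has a stable feature and an environmental feature whose correlation with the label reverses at test time. Their Theorem 3.3 establishes the failure for MCR². Their Theorem 4.1 extends it to a constrained objective modelled on invariant risk minimisation (IRM; Arjovsky et al., 2019).

Their proof, the only earlier one known to us, uses a separate matrix argument for each task. It bounds the objective through eigenvalues, evaluates the environmental encoder through its moment matrices, and treats coding operators through a Gram determinant and a derivative. We replace these arguments by one change of variable: doubling the angle of the feature vector. This device is classical in directional statistics (Mardia and Jupp, 2000) and frame theory (Goyal et al., 2001; Han et al., 2007). The model, the counterexample and the two theorems belong to Zhou et al. Our contribution is the proof:

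- **One variance identity gives the main failure theorem.** In the plane, MCR² compares the total and within-class variances of a single unit-modulus random variable. The global optimum and the exact gap of the failing encoder can both be read from this identity.

- **The same identity gives the shared-optimality theorem.** A coding operator multiplies all the variances of the failing encoder by one common factor. The largest factor is best in every environment, so requiring a shared optimiser cannot reject that encoder.

No result from the literature is used in the proofs.

## 2 Method

We recall the setting of Zhou et al. (2026a) and then introduce the change of variable. Logarithms are natural, and the coding coefficient $a=2/\epsilon^2>0$ is fixed.

### 2.1 Population objective and prediction risk

**The objective.** An environment $e$ is a distribution $P_e$ of an input $\mathbf X$ and a label $Y$, with class probabilities $p_y^e$. For an encoder $f$ with values in the unit circle $\mathbb S^1\subset\mathbb R^2$, put $\mathbf Z=f(\mathbf X)$ and

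$$
J_e(f)=\tfrac12\log\det\big(\mathbf I_2+a\,\mathbb E_e[\mathbf Z\mathbf Z^\top]\big)-\tfrac12\sum_y p_y^e\log\det\big(\mathbf I_2+a\,\mathbb E_e[\mathbf Z\mathbf Z^\top\mid Y=y]\big).
\tag{1}
$$

**Learning and evaluation.** The training (source) environments $e=1,\dots,E$ have weights $w_e>0$ that sum to one. The training objective is $J_{\rm tr}=\sum_e w_eJ_e$. A classifier $g$ has risk $\mathcal L_e(g\circ f)=P_e(g(f(\mathbf X))\ne Y)$. It is *source-optimal* for $f$ if it minimises $\sum_e w_e\mathcal L_e(g\circ f)$ among all classifiers. The target environment is denoted by $\rm te$.

**The model.** The label $Y$ is a fair bit, and the input is $\mathbf X=(C,S)\in\{0,1\}^2$ with

$$
C=Y,\qquad S=Y\oplus B_e,\qquad B_e\sim\operatorname{Bernoulli}(\delta_e)\ \text{independent of }Y.
\tag{2}
$$

Thus $S$ is also a fair bit, and it differs from $Y$ with *mismatch probability* $\delta_e$. All four inputs have positive probability when $0<\delta_e<1$.

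Let $\mathcal F$ be the set of all maps $\{0,1\}^2\to\mathbb S^1$. With $\mathbf b_0=(1,0)^\top$ and $\mathbf b_1=(0,1)^\top$, the stable encoder, the environmental encoder and the reference classifier are

$$
f_C(c,s)=\mathbf b_c,\qquad f_S(c,s)=\mathbf b_s,\qquad g_0(\mathbf z)=\mathbf 1\{z_2>z_1\}.
$$

### 2.2 The squared feature

The objective does not distinguish $\mathbf Z$ from $-\mathbf Z$. We remove this sign by passing to the *squared feature*

$$
W=(Z_1+\mathrm iZ_2)^2\in\mathbb C .
$$

Since $|W|=1$, under any distribution we have

$$
\operatorname{Var}W:=\mathbb E|W-\mathbb EW|^2=1-|\mathbb EW|^2\in[0,1].
\tag{3}
$$

Define the strictly increasing function

$$
h(x)=\tfrac12\log(1+\kappa x)\quad(x\ge0),\qquad \kappa=\frac{a^2}{4(1+a)}.
$$

It satisfies $h(0)=0$. The optimum and the gap function of Zhou et al. are two of its values:

$$
\begin{aligned}
J_\star(a)&:=\log(1+a/2)-\tfrac12\log(1+a)=h(1),\\
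\Gamma_a(\delta)&:=\tfrac12\log\Big(1+\frac{a^2}{1+a}\,\delta(1-\delta)\Big)=h\big(4\delta(1-\delta)\big).
\end{aligned}
$$

## 3 Near-optimal failure follows from a variance identity

We first rewrite the objective and then state the main theorem. The proofs are in Appendix B.

**Lemma 3.1 (Variance form of the objective).** *For every environment and every encoder with values in $\mathbb S^1$,*

$$
J_e(f)=h(\operatorname{Var}_eW)-\sum_y p_y^e\,h\big(\operatorname{Var}_e(W\mid Y=y)\big).
\tag{4}
$$

*In particular, $J_e(f)\le h(1)=J_\star(a)$.*

An encoder therefore does best with total variance one and no variance within classes. The stable encoder has $W=(-1)^Y$ and meets both conditions. The environmental encoder has $W=(-1)^S$, so its only loss comes from the within-class variance of a sign that is rarely flipped.

**Theorem 3.2 (Near-optimal coding with almost complete target failure; Zhou et al., 2026a, Theorem 3.3).** *Consider model (2) with any $a>0$, any $E\ge1$ and any positive source weights that sum to one.*

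1. *In every environment, $J_e(f_C)=J_\star(a)$ and $J_e(f_S)=J_\star(a)-\Gamma_a(\delta_e)$. Moreover, $\max_{f\in\mathcal F}J_{\rm tr}(f)=J_\star(a)$, and if $\delta_e\le\delta_{\max}$ for all sources, then*
$$
J_\star(a)-J_{\rm tr}(f_S)=\sum_e w_e\Gamma_a(\delta_e)\le\frac{a^2}{2(1+a)}\,\delta_{\max}.
\tag{5}
$$

2. *In every environment, $\mathcal L_e(g_0\circ f_C)=0$ and $\mathcal L_e(g_0\circ f_S)=\delta_e$. In particular, $g_0\circ f_S$ has error $1-\delta_{\max}$ on the target $\delta_{\rm te}=1-\delta_{\max}$. If $\bar\delta:=\sum_e w_e\delta_e<1/2$, as holds when $\delta_{\max}<1/2$, then $g_0$ is source-optimal for $f_S$ and is the only such rule on $\{\mathbf b_0,\mathbf b_1\}$.*

3. *For every $\eta>0$, there are $E$ sources with distinct mismatch probabilities and a target, all with input support $\{0,1\}^2$, such that $g_0$ is source-optimal for $f_S$ and*
$$
0\le\max_{f\in\mathcal F}J_{\rm tr}(f)-J_{\rm tr}(f_S)\le\eta,\qquad
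\mathcal L_{\rm te}(g_0\circ f_S)\ge1-\eta,\qquad
\mathcal L_{\rm te}(g_0\circ f_C)=0.
$$

**Why the objective misses the reversal.** Within a class, $(-1)^S$ has variance $4\delta(1-\delta)$. This is small both when $S$ is almost always right and when it is almost always wrong. Replacing $\delta$ by $1-\delta$ therefore preserves the coding value, while the error of the fixed classifier moves from $\delta$ to $1-\delta$.

Parts 1 and 2 include the endpoints. Taking every source $\delta_e=0$ and $\delta_{\rm te}=1$ gives the noiseless example of Zhou et al., in which an exact optimiser has target error one and the input support changes.

## 4 Shared optimal coding follows from rescaling the variances

For $f\in\mathcal F$, let $\mathcal D(f)$ be the set of matrices $\mathbf D\in\mathbb R^{2\times2}$ with $\mathbf Df\in\mathcal F$. Since $f_S$ has image $\{\mathbf b_0,\mathbf b_1\}$, the set $\mathcal D(f_S)$ consists of all matrices with unit columns.

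Call a pair $(f,\mathbf D)$ *feasible* if $\mathbf D$ maximises $\mathbf A\mapsto J_e(\mathbf Af)$ over $\mathcal D(f)$ in every source environment. The invariant coding rate reduction problem of Zhou et al. is

$$
J^*_{\rm ICR}=\sup\{J_{\rm tr}(\mathbf Df):(f,\mathbf D)\text{ is feasible}\}.
$$

**Theorem 4.1 (The shared-optimality constraint accepts the failing encoder; Zhou et al., 2026a, Theorem 4.1).** *In model (2), for $\mathbf D=[\mathbf u,\mathbf v]\in\mathcal D(f_S)$ and $t=1-(\mathbf u^\top\mathbf v)^2$,*

$$
J_e(\mathbf Df_S)=\frac12\log\frac{1+a+(a^2/4)t}{1+a+a^2\delta_e(1-\delta_e)t}.
\tag{6}
$$

*For $\delta_e\ne1/2$, the operator $\mathbf D$ is a maximiser if and only if $\mathbf u\perp\mathbf v$. For $\delta_e=1/2$, all operators in $\mathcal D(f_S)$ are maximisers. Furthermore:*

1. *The operator $\mathbf I_2$ is optimal for $f_S$ in every environment, including a reversed target. Hence $(f_S,\mathbf I_2)$ is feasible for all choices of source mismatch probabilities.*
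2. *The pair $(f_C,\mathbf I_2)$ is feasible and attains $J^*_{\rm ICR}=J_\star(a)$.*
3. *For any environments as in Theorem 3.2(3), the feasible pair $(f_S,\mathbf I_2)$ has objective within $\eta$ of $J^*_{\rm ICR}$, and its source-optimal classifier has target error at least $1-\eta$.*

**Why the environments agree.** The operator moves the two values of $W$ from the ends of a diameter to the ends of a chord of length $2\sqrt t$. This multiplies every variance in Equation (4) by $t$, which gives

$$
\exp\big(-2J_e(\mathbf Df_S)\big)=1-\underbrace{(1-2\delta_e)^2}_{\text{environment}}\cdot\underbrace{\frac{\kappa t}{1+\kappa t}}_{\text{operator}}.
\tag{7}
$$

The environment and the operator enter through separate factors. All environments with $\delta_e\neq1/2$ therefore rank the operators in the same order, whatever the sign of the correlation.

## 5 Discussion and scope

**What has been simplified?** The original proof is elementary and is written out in great detail, so page counts would exaggerate the difference. The table compares the arguments instead.

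| Task | Zhou et al. (2026a), Appendix B | Present proof |
|---|---|---|
| Bound the first term of (1) | Spectral decomposition and AM–GM | $\operatorname{Var}W\le1$ |
| Bound the class terms of (1) | Determinant expansion and positive semidefiniteness | Variances are nonnegative |
| Evaluate $f_S$ | Moment matrices and their determinants | Variance of a sign |
| Find the source-optimal classifier | Bayes' rule on the source mixture | A list of four rules |
| Evaluate $\mathbf Df_S$ | Matrix factorisation and a Gram determinant | Multiply the variances by $t$ |
| Optimise over $\mathbf D$ | Sign of a derivative | The product in (7) |
| Show that $(f_C,\mathbf I_2)$ is feasible | Evaluate and optimise $J_e(\mathbf Df_C)$ | The global bound |

**What the two proofs share.** For $\mathbf M=\mathbb E[\mathbf Z\mathbf Z^\top]$ we have $\operatorname{Var}W=4\det\mathbf M$. Our one determinant formula is thus algebraically equivalent to the expansion $\det(\mathbf I_2+a\mathbf M)=1+a+a^2\det\mathbf M$, which Zhou et al. also use. The saving comes from recognising the last determinant as a variance. Its range, its equality cases and its behaviour under the coding operators then need no further matrix arguments.

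**Scope of the argument.** Lemma 3.1 allows any input space and any finite label distribution. Like the two theorems, it concerns unit-norm features in dimension two. We make no claim about higher dimensions or about which encoder a training algorithm selects.

## 6 Conclusion

For unit-norm features in the plane, MCR² compares the total and within-class variances of the squared feature. Correlation reversal preserves these variances for the environmental encoder, and a coding operator rescales them by a common factor. These facts account for both limitations found by Zhou et al. and recover their exact formulas.

## Reproducibility statement

All definitions appear in Sections 2 and 4, and Appendix B contains complete proofs. No claim depends on a numerical experiment.

## AI use statement

The text and proofs were produced by an AI system. They have not been checked with a proof assistant.

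## Appendix overview

Appendix A discusses earlier work. Appendix B proves Lemma 3.1 (B.1), Theorem 3.2 (B.2) and Theorem 4.1 (B.3). Appendix C recovers the description of exact optimisers, which neither theorem needs.

## A Related work

### A.1 Coding rate reduction and invariance

Yu et al. (2020) describe the optimisers of MCR² in general dimension under rank and precision conditions. Wang et al. (2024) analyse the global landscape of a regularised version, and Wang et al. (2026) study local geometry through error bounds. Zhou et al. (2026b) consider robustness to label noise. The closest work is Zhou et al. (2026a), from which we take the setting, the notation and the idea of reversing a small mismatch probability. We also keep their use of $\log(1+x)\le x$ to estimate the gap.

The requirement of a shared optimiser originates in IRM (Arjovsky et al., 2019). Limitations of IRM itself were established by Rosenfeld et al. (2021) and by Kamath et al. (2021), who also use environments with two binary features.

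### A.2 Angle doubling

Doubling angles is the standard way to turn undirected axes into points on a circle (Mardia and Jupp, 2000). In frame theory, unit vectors in the plane form a tight frame exactly when their complex squares sum to zero (Goyal et al., 2001). These squares are called *diagram vectors* (Han et al., 2007; Copenhaver et al., 2013). Our $W$ is the diagram vector of the feature, and $\operatorname{Var}W=1$ is the tight-frame condition. Equation (8) below is the familiar identity behind these facts, and we claim no novelty for it.

## B Proofs of the main results

### B.1 The variance identity

*Proof of Lemma 3.1.* We have $\operatorname{Re}W=Z_1^2-Z_2^2$, $\operatorname{Im}W=2Z_1Z_2$ and $Z_1^2+Z_2^2=1$. Hence

$$
\mathbf Z\mathbf Z^\top=\frac12\begin{pmatrix}1+\operatorname{Re}W&\operatorname{Im}W\\ \operatorname{Im}W&1-\operatorname{Re}W\end{pmatrix}.
\tag{8}
$$

Taking expectations under any distribution and using (3),

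$$
\det\big(\mathbf I_2+a\,\mathbb E[\mathbf Z\mathbf Z^\top]\big)=\Big(1+\frac a2\Big)^2-\frac{a^2}4|\mathbb EW|^2=(1+a)(1+\kappa\operatorname{Var}W).
$$

Apply this to $P_e$ and to each class-conditional distribution in (1). The constants $\frac12\log(1+a)$ cancel, leaving (4). By (3), the first term of (4) is at most $h(1)$ and the subtracted terms are nonnegative. ∎

### B.2 Near-optimal coding and target failure

*Proof of Theorem 3.2.*

**Step 1: Coding values.** The encoders $f_C$ and $f_S$ have $W=(-1)^Y$ and $W=(-1)^S$. Both are fair signs, so both have variance $1$. Given either label, their variances are $0$ and $4\delta_e(1-\delta_e)$, respectively. Equation (4) gives $J_e(f_C)=J_\star(a)$ and $J_e(f_S)=J_\star(a)-\Gamma_a(\delta_e)$. Thus $f_C$ attains the bound of Lemma 3.1 in every source and maximises $J_{\rm tr}$. Since $\log(1+x)\le x$, we have $\Gamma_a(\delta)\le a^2\delta/(2(1+a))$. Averaging over the sources gives (5).

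**Step 2: Risks.** The predictions of $g_0\circ f_C$ and $g_0\circ f_S$ are $Y$ and $S$, with risks $0$ and $\delta_e$. Any classifier applied to $f_S$ predicts $S$, $1-S$, the constant $0$ or the constant $1$. These four rules have source risks $\bar\delta$, $1-\bar\delta$, $\frac12$ and $\frac12$. The first is strictly smallest when $\bar\delta<\frac12$. Randomised rules only average these values.

**Step 3: Environments.** Set $\delta_{\max}=\min\{1/4,\ \eta/(1+a)\}$. Choose any distinct $\delta_1,\dots,\delta_E\in(0,\delta_{\max}]$ and put $\delta_{\rm te}=1-\delta_{\max}$. All these numbers lie in $(0,1)$, so every input support is $\{0,1\}^2$. By Step 1, the coding gap lies between $0$ and $a\delta_{\max}/2\le\eta$. By Step 2, $g_0$ is source-optimal for $f_S$. Its target error is $1-\delta_{\max}\ge1-\eta$ on $f_S$ and zero on $f_C$. ∎

### B.3 Shared coding optimality

*Proof of Theorem 4.1.*

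**Step 1: The operator objective.** Write $\mathbf u=(\cos\alpha,\sin\alpha)^\top$ and $\mathbf v=(\cos\beta,\sin\beta)^\top$, so that $t=\sin^2(\beta-\alpha)$. The squared feature of $\mathbf Df_S$ is

$$
W=\mathrm e^{2\mathrm i\alpha}+(\mathrm e^{2\mathrm i\beta}-\mathrm e^{2\mathrm i\alpha})S,\qquad\text{where }|\mathrm e^{2\mathrm i\beta}-\mathrm e^{2\mathrm i\alpha}|^2=4t.
$$

Its variances are $4t$ times those of $S$, namely $t$ overall and $4\delta_e(1-\delta_e)t$ within each class. By (4),

$$
J_e(\mathbf Df_S)=\frac12\log\frac{1+\kappa t}{1+4\delta_e(1-\delta_e)\kappa t}.
$$

Multiplying numerator and denominator by $1+a$ gives (6). Substituting $4\delta_e(1-\delta_e)=1-(1-2\delta_e)^2$ gives (7). By (7), the objective is identically zero if $\delta_e=1/2$. Otherwise it is strictly increasing in $t\in[0,1]$, so it is maximal exactly when $t=1$, that is, when $\mathbf u\perp\mathbf v$. In both cases $\mathbf I_2$ is a maximiser, which proves part 1.

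**Step 2: The constrained optimum.** For all $f\in\mathcal F$ and $\mathbf A\in\mathcal D(f)$, the map $\mathbf Af$ is a unit-norm encoder. Hence $J_e(\mathbf Af)\le J_\star(a)=J_e(f_C)$ in every environment. Taking $f=f_C$ shows that $(f_C,\mathbf I_2)$ is feasible, and taking arbitrary $f$ shows that it is optimal. This proves part 2. Part 3 now follows from parts 1 and 2 and Theorem 3.2. ∎

## C Additional consequences

The variance form also recovers the equality case in Lemma 3.1 of Zhou et al. (2026a) and their Proposition B.1.

**Proposition C.1 (Exact optimisers).** *For balanced binary labels, $J_e(f)=J_\star(a)$ if and only if $f(\mathbf X)\in\{\pm\mathbf v_Y\}$ almost surely for some orthonormal pair $\mathbf v_0,\mathbf v_1$. Equivalently, the class second moments are $\mathbf v_0\mathbf v_0^\top$ and $\mathbf v_1\mathbf v_1^\top$.*

*In model (2) with $0<\delta_e<1$ for all sources, every source-optimal classifier for a maximiser of $J_{\rm tr}$ has zero risk in every environment of the model. The same holds for $\mathbf Df$ when a feasible pair $(f,\mathbf D)$ attains $J^*_{\rm ICR}$.*

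*Proof.* By (3) and (4), equality holds exactly when $W$ is almost surely constant in each class and $\mathbb EW=0$. For balanced labels, this says that the two constants are opposite. A squared feature determines the feature up to sign, and opposite squares correspond to perpendicular lines. This proves the first claim. For the moment formulation, a random unit vector has second moment $\mathbf v\mathbf v^\top$ exactly when its component perpendicular to the unit vector $\mathbf v$ vanishes almost surely.

A maximiser of $J_{\rm tr}$ attains $J_\star(a)$ in each source, because all weights are positive. All four inputs have positive source probability, so inputs with different labels receive different codes. Zero source risk is therefore attainable. Any classifier attaining it is correct on all four inputs, and hence in every environment. Finally, if $(f,\mathbf D)$ attains $J^*_{\rm ICR}=J_\star(a)$, then $\mathbf Df$ is itself a maximiser of $J_{\rm tr}$. ∎
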